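\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\I}{\mathcal I}
\newcommand{\T}{\mathcal T}
\newcommand{\Ball}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\mle}{\widehat\theta}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Scaling Limits of Stochastic Gradient Algorithms\\ in Nearly Linear Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negrea, Yang, Feng, Roy and Huggins proved that, in fixed dimension $d$, stochastic gradient algorithms run on $n$ observations fluctuate about the M-estimator like an Ornstein--Uhlenbeck process. We prove this under weaker assumptions and extend it to growing dimension. For a class of models that includes logistic and non-convex robust regression, and for the tunings used in inference, all fixed-rank projections of the path have the Ornstein--Uhlenbeck limit when $d=o(n/\log n)$, provided that the path is centred at its own mean. The M-estimator is a valid centre when $d=o(\sqrt n)$. At $d\asymp\sqrt n$ an extra drift appears, which we compute. A logistic example shows that this drift can be non-zero, and that at $d\asymp n$ the limit can fail for every centring. When the limit is stable, we also obtain the stationary process after a logarithmic burn-in.
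\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) are routinely run with a fixed step size, both to compute estimators and to quantify their uncertainty. Near an optimum the iterates resemble an Ornstein--Uhlenbeck (OU) process. This observation comes from stochastic approximation \cite{KH,Pflug} and was proposed as a basis for tuning by Mandt et al.\ \cite{Mandt}. Negrea et al.\ \cite[Theorem 1]{Negrea} proved it in the statistical setting, where the algorithm makes repeated passes over a sample of growing size $n$. Their parameter dimension $d$ is fixed, and they name models whose dimension grows with $n$ as a direction for further work.

Later work has refined the fixed-dimensional picture. Wang et al.\ \cite{Wang} give functional error bounds when $d=1$. Keslin and Wu \cite{KW} couple online SGD for a strongly convex objective to a stationary OU process, and obtain the functional limit under second moments. In high dimension there are limit theorems for \emph{online} SGD, covering summary statistics \cite{BGJ} and linear functionals in least squares \cite{ABG}. Multi-pass dynamics have been analysed when $d$ is proportional to $n$, where they are described by mean-field equations \cite{FW,NI}. These results do not determine how large $d$ can be before the approximation of \cite{Negrea} breaks down.

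One might expect the answer to be $d\approx\sqrt n$. The rescaled iterate has norm of order $\sqrt d$, so the nonlinear part of its drift is of order $d/\sqrt n$. The same ratio governs the Laplace approximation and the Bernstein--von Mises theorem \cite{K1,K2}. Our main result is that beyond this point the nonlinearity moves the \emph{centre} of the process and leaves its \emph{fluctuations} unchanged. For the regression models of Corollary~\ref{cor:reg}, at spatial scale $n^{-1/2}$, the conclusions are as follows.
\begin{center}
\begin{tabular}{ll}
Dimension & Behaviour of fixed-rank projections of the path\\ \hline
$d=o(\sqrt n)$ & OU process about the M-estimator\\
$d\asymp\sqrt n$ & the same process plus an explicit deterministic shift\\
$d=o(n/\log n)$ & the same process about the mean of the iterates\\
$d\asymp n$ & in general no such limit, for any centring
\end{tabular}
\end{center}
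No convexity is needed. In fixed dimension our theorem contains \cite[Theorem 1]{Negrea} and removes its restriction on the tuning exponents.

The proof shows that the nonlinear part of the drift, although large, is nearly deterministic in every direction. We use the Efron--Stein and Poincar\'e inequalities. Comparing two runs that differ in one observation is familiar from algorithmic stability \cite{HRS}, but bounding each such perturbation separately loses a factor of $d$ in the variance. The new step is to follow all $n$ possible values of one draw at once, as the columns of a matrix, and to show that the nonlinear dynamics keep the \emph{operator norm} of this matrix under control.

\subsection{Implications for sampling}
The tuning rules of \cite{Negrea} are derived from the drift and diffusion matrices of the limit. Our results justify the same matrices up to nearly linear dimension. The location of the samples needs separate attention once $d$ reaches $\sqrt n$, and Section~\ref{sec:practice} gives a simple correction.

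\subsection{Implications for optimization and frequentist inference}
Constant-step SGD has a bias of the order of the step size \cite{DDB,Yu}. In fixed dimension this bias vanishes on the scale of the limit. We show that it reaches that scale at $d\asymp\sqrt n$, so that iterate averages can miss the M-estimator by a fixed number of standard errors.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\avg_i=n^{-1}\sum_{i=1}^n$. Every object, including $d$, may depend on $n$, except for a constant $K\ge1$. Constants $C,c>0$ depend only on $K$ and on fixed time horizons. Inequalities are asserted for large $n$.

For $\R^d$-valued processes, $U\simeq U'$ means that for all fixed $T$ and $q$,
\[
\sup_{V,F}\big|\E F(V^\top U)-\E F(V^\top U')\big|\to0 .
\]
Here $V\in\R^{d\times q}$ has $\|V\|\le1$, and $F$ is a measurable functional of c\`adl\`ag paths on $[0,T]$ that is bounded by $1$ and is $1$-Lipschitz for the supremum norm. When $d$ and the law of a continuous $U'$ are fixed, this gives weak convergence in the Skorohod topology.

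\section{Stochastic gradient optimization and sampling}

Let $\ell_i(\theta)=\ell(\theta;X_i)$, $\theta\in\R^d$, be the log-likelihood or negative loss of the $i$th observation, and let $r$ be a log-prior or regularizer. Put
\[
g=n^{-1}\nabla r+\avg_i\nabla\ell_i,\qquad
\widehat\J=-\avg_i\nabla^2\ell_i,\qquad
\widehat\I=\avg_i\nabla\ell_i\nabla\ell_i^\top .
\]
We study the meta-algorithm of \cite{Negrea},
\begin{equation}\label{eq:alg}
\theta_{k+1}=\theta_k+\frac{h\Gamma}{2}\Big\{\frac1n\nabla r(\theta_k)+\frac1b\sum_{j=1}^b\nabla\ell_{I_k(j)}(\theta_k)\Big\}+\sqrt{h\Lambda/\beta}\;\xi_k .
\end{equation}
The batches $I_k$ are uniform samples of size $b$ from $\{1,\dots,n\}$, with or without replacement. The $\xi_k$ are standard Gaussian. The batches, the $\xi_k$ and $\theta_0$ are independent. The preconditioner $\Gamma$ need not be symmetric, $\Lambda$ is positive semi-definite, and $\beta\in(0,\infty]$.

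The data are held fixed, so $\E$ and $\PP$ refer to the randomness of the algorithm unless stated otherwise. If the data are random and our assumptions hold in probability, then so do our conclusions, by passing to almost surely convergent subsequences. In particular, the projection $V$ may depend on the data.

\section{Scaling limits in growing dimension}

Let $\mle$ be a zero, or an approximate zero, of $g$. Define
\[
\gamma=h/b,\qquad w=(\gamma+1/\beta)^{-1/2},\qquad u_k=w(\theta_k-\mle),\qquad \vartheta_t=u_{\lfloor t/h\rfloor}.
\]
The tunings used for inference have $w\asymp\sqrt n$. We take $u_0\sim\mathrm N(a,Q_0)$, where $Q_0=0$ is allowed. Other initial laws are handled by conditioning.

\subsection{Scaling limit of the meta-algorithm}

Let $\J$ and $\I\succeq0$ be symmetric matrices, typically the two population information matrices. Let $\chi=1$ for sampling with replacement and $\chi=(n-b)/(n-1)$ otherwise. The comparison process is
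\begin{equation}\label{eq:OU}
\mathrm dZ_t=-\tfrac12BZ_t\,\mathrm dt+\sqrt A\,\mathrm dW_t,\qquad
B=\Gamma\J,\qquad A=w^2\Big(\frac{\chi\gamma}4\Gamma\I\Gamma^\top+\frac\Lambda\beta\Big),
\end{equation}
with $Z_0\sim\mathrm N(a,Q_0)$. Put $Q_t=\Cov(Z_t)$. When third derivatives exist, define vectors $\T(Q)$ and $\mu_t$ by
\[
v^\top\T(Q)=\avg_i\tr\big(\nabla^3\ell_i(\mle)[v,\cdot,\cdot]\,Q\big),\qquad
\mu_t=\frac1{4w}\int_0^te^{-(t-s)B/2}\,\Gamma\,\T(Q_s)\,\mathrm ds .
\]
The assumptions are stated in Section~\ref{sec:ass}, and all proofs are in the appendices.

\begin{theorem}[Scaling limit]\label{thm:main}
Suppose that Assumptions~\ref{a:basic}--\ref{a:lind} hold.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:dim}, $\ \vartheta-\E\vartheta\simeq Z-\E Z$.
\item[(b)] Let $|a|\le K$. If $d$ is bounded, or if Assumption~\ref{a:dim} holds and $d=o(w)$, then $\vartheta\simeq Z$.
\item[(c)] Let $|a|\le K$. If Assumption~\ref{a:dim} holds with $p=4$ and $d=O(w)$, then $\vartheta\simeq Z+\mu$.
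\end{enumerate}
\end{theorem}

When \eqref{eq:OU} is stable, write $Z^\infty$ for its stationary solution and $Q_\infty$ for the stationary covariance. The moving centre in (a) then settles at a single point.

\begin{theorem}[Stationary scaling limit]\label{thm:stat}
Suppose that Assumptions~\ref{a:basic}--\ref{a:stable} hold. There is a constant $L=L(K)$ with the following property. Let $k_0=\lceil L\log n/h\rceil$, and let $\bar\theta$ be the mean of the $k_0$th iterate of \eqref{eq:alg} started at $\mle$. For any integers $k_n\in[k_0,n^K/h]$,
\[
\big(w(\theta_{k_n+\lfloor t/h\rfloor}-\bar\theta)\big)_{t\ge0}\simeq Z^\infty .
\]
If $d=o(w)$, then $w|\bar\theta-\mle|\to0$. If $d=O(w)$ and $p=4$, then
\begin{equation}\label{eq:centre}
w\Big|\bar\theta-\mle-\frac1{2w^2}\J^{-1}\T(Q_\infty)\Big|\to0 .
\end{equation}
\end{theorem}

The next two corollaries give conditions on the data-generating distribution. In both, the data are i.i.d., $\theta_\star$ is a zero of the population score, and $\J,\I$ are the population means of $\widehat\J(\theta_\star),\widehat\I(\theta_\star)$.

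\begin{corollary}[Fixed dimension]\label{cor:fixed}
Fix $d$, the model, the data distribution, $\Gamma$ and $\Lambda$. Let $\nabla r$ be Lipschitz and $\ell(\cdot;x)\in C^2$. Suppose that $h\to0$ and $\beta\to\infty$, and that $\mle\to\theta_\star$ and $w\,g(\mle)\to0$ in probability. Assume either
\begin{enumerate}
\item[(i)] the hypotheses of \cite[Theorem 1]{Negrea}, or
\item[(ii)] that $\sup_{\theta\in U}\{|\nabla\ell(\theta;X_1)|^2+\|\nabla^2\ell(\theta;X_1)\|\}$ is integrable for a neighbourhood $U$ of $\theta_\star$.
\end{enumerate}
If $A$ converges and $\vartheta_0$ converges in law, then $\vartheta$ converges weakly, in probability, to the OU process with the limiting coefficients and initial law.
\end{corollary}

\begin{remark}[Range of tunings]
Case (i) is the theorem of \cite{Negrea}, up to constant changes in the units of space and time. With $h\asymp n^{-\mathfrak h}$ and $w\asymp n^{\mathfrak w}$, its Assumption 2 requires $\mathfrak w<2\mathfrak h/3$. For $h\asymp b/n$ and $w\asymp\sqrt n$ this excludes $b\ge n^{1/4}$. Case (ii) has no such restriction.
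\end{remark}

\begin{corollary}[Regression]\label{cor:reg}
Let $\ell_i(\theta)=\varphi(x_i^\top\theta,y_i)$, where the derivatives of $\varphi(\cdot,y)$ of orders $1$ to $4$ are continuous and bounded by $K$. Suppose that $v^\top x_1$ has sub-Gaussian norm at most $K$ for all unit $v$. Suppose that $\J^{-1},\Gamma,\Lambda,Q_0$ have norm at most $K$, that $\nabla r$ is $K$-Lipschitz, and that $|\nabla r(\theta_\star)|\le K\sqrt{nd}$. If
\[
h\to0,\qquad w\le n^K,\qquad |a|=o(w),\qquad \log n\le d=o(n),\qquad d\log n=o(w^2),
\]
then with probability tending to one $g$ has a zero $\mle$ within $O_P(\sqrt{d/n})$ of $\theta_\star$. Assumptions~\ref{a:basic}--\ref{a:dim} hold in probability, with $p=4$ and a larger $K$.
\end{corollary}

\begin{remark}[Scope]
Corollary~\ref{cor:reg} covers logistic regression and Student-$t$ regression with fixed scale, whether or not the model is correctly specified. For $w\asymp\sqrt n$ it allows $d=o(n/\log n)$. The condition $|a|=o(w)$ asks only for a consistent starting point. The proofs use $d$ only as an upper bound on the dimension, so a dimension below $\log n$ may be replaced by $\log n$ in all conditions.
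\end{remark}

\subsection{Discussion of assumptions}\label{sec:ass}

The first three assumptions suffice in bounded dimension.

\begin{assumption}\label{a:basic}
We have $d\le n$, $h\to0$ and $w\to\infty$. Each $\ell_i$ is $C^2$, $\nabla r$ is $K$-Lipschitz, and $\Gamma,\Lambda,\J,\I,Q_0$ have norm at most $K$. Also $w|g(\mle)|\to0$ and $|\nabla r(\mle)|=o(n)$.
\end{assumption}

The next is the operator-norm form of Assumptions 4 and 5 of \cite{Negrea}.

\begin{assumption}\label{a:info}
There are radii $\rho\to0$ with $|a|+\sqrt d=o(w\rho)$ such that, on $\Ball=\{\theta:|\theta-\mle|\le\rho\}$,
\[
\varepsilon:=\sup_{\Ball}\|\widehat\J-\J\|\to0\qquad\text{and}\qquad\sup_\Ball\|\widehat\I-\I\|\to0 .
\]
\end{assumption}

The third is a Lindeberg condition. Note that $w\gamma\le\sqrt\gamma\to0$.

\begin{assumption}\label{a:lind}
For each $\eta>0$,
$\ \sup_{\theta\in\Ball,|v|=1}\avg_i(v^\top\nabla\ell_i(\theta))^2\,\one\{w\gamma|v^\top\nabla\ell_i(\theta)|>\eta\}\to0$.
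\end{assumption}

In growing dimension we let each observation have curvature of order $d$, as long as different observations are curved in different directions. In regression, $S_i$ below is a multiple of $x_ix_i^\top$. For any losses with bounded derivative tensors, it can be a multiple of the identity.

\begin{assumption}\label{a:dim}
We have $d\log n=o(w^2\rho^2)$ and $w\le n^K$. There are matrices $S_i\succeq0$ with $\|\avg_iS_i\|\le K$ and $\tr S_i\le Kd$, and there is $p\in\{3,4\}$, such that $\ell_i\in C^p$ and, with $\|v\|_i=(v^\top S_iv)^{1/2}$,
\[
|\nabla^j\ell_i(\theta)[v_1,\dots,v_j]|\le\|v_1\|_i\cdots\|v_j\|_i\qquad(\theta\in\R^d,\ 1\le j\le p).
\]
\end{assumption}

This assumption gives $\gamma d\log n\to0$, $|\nabla\ell_i|\le\sqrt{Kd}$, and $\|\widehat\J\|,\|\widehat\I\|\le K$ everywhere. In particular it implies Assumption~\ref{a:lind}. The last assumption, a uniform Hurwitz condition, is needed only for Theorem~\ref{thm:stat}.

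\begin{assumption}\label{a:stable}
$\|e^{-tB/2}\|\le Ke^{-t/K}$ for all $t\ge0$.
\end{assumption}

\section{Practical implications of the scaling limit}\label{sec:practice}

\subsection{The two dimension thresholds}

Consider logistic regression with $r=0$ and $x_i=(1,z_i)$, where $z_i\sim\mathrm N(0,I_{d-1})$. Let $y_i\sim\mathrm{Bernoulli}(\pi)$ be independent of $x_i$, with $\pi\in(0,1)\setminus\{1/2\}$. Then $\J=\I=\pi(1-\pi)I$. Use the ``local fiducial'' tuning of \cite{Negrea}: $\Gamma=\J^{-1}$, $b=1$, $h=4/n$ and $\beta=\infty$.

\begin{proposition}[Sharpness]\label{prop:sharp}
In this example the following hold.
\begin{enumerate}
\item[(a)] If $d/\sqrt n\to\kappa\in(0,\infty)$ and $u_0\sim\mathrm N(0,Q_\infty)$, then $\vartheta\simeq Z$ fails. In probability,
\[
e_1^\top\mu_t\to\frac{(2\pi-1)\kappa}{4\pi(1-\pi)}(1-e^{-t/2}),\qquad
\sqrt n\,e_1^\top(\bar\theta-\mle)\to\frac{(2\pi-1)\kappa}{2\pi(1-\pi)} .
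\]
\item[(b)] If $d/n\to\kappa\in(0,1)$ and $\theta_0=\theta_\star$, then there is no data-dependent curve $(c_t)$ for which $w(\theta_{\lfloor t/h\rfloor}-c_t)\simeq Z_t-\E Z_t$ in probability.
\end{enumerate}
\end{proposition}

Thus the condition $d=o(w)$ in Theorem~\ref{thm:main}(b) cannot be relaxed to $d=O(w)$, and the range of Theorem~\ref{thm:main}(a) is optimal up to one logarithm.

\subsection{Optimization}
Averaging over a fixed window is a Lipschitz functional of the path. By Theorem~\ref{thm:stat}, projections of iterate averages are therefore asymptotically Gaussian, with the covariance predicted by the OU process and with centre $\bar\theta$. A longer window reduces this covariance but leaves the offset in Proposition~\ref{prop:sharp}(a) unchanged. For SGD, \eqref{eq:centre} extends the first-order bias formula of \cite{DDB} to $d=O(w)$.

\subsection{Sampling}
For a tuning that targets the posterior, $Q_\infty/w^2=\J^{-1}/n$. The shift in \eqref{eq:centre} is then $\J^{-1}\T(\J^{-1})/(2n)$, which has the form of the skew correction from posterior mode to posterior mean \cite{K1}. To obtain samples centred at $\mle$, take two independent runs $\theta,\theta'$ and use $\mle+(\theta_k-\theta_k')/\sqrt2$. The unknown centre cancels, so these points have the centred OU limit about $\mle$ throughout the range of Theorems~\ref{thm:main}(a) and~\ref{thm:stat}.

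\section{Discussion}

The OU approximation makes one claim about location and another about fluctuations. The first can fail at $d\asymp\sqrt n$, while the second holds almost up to $d\asymp n$. Several questions remain. For $h\asymp b/n$ we do not settle the range between $n/\log n$ and $n$. Assumption~\ref{a:dim} bounds the first derivative, so in growing dimension we do not cover least squares or Poisson regression. Finally, we give a closed form for the centre only when $d=O(w)$.

\appendix

\section{Additional definitions and technical results}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-j})$ for every fixed $j$. We write $\E_l$ for expectation given the history up to $\theta_l$.

\subsection{Batch sums}

We use Hoeffding's comparison theorem (\cite[Theorem 4]{Hoef}; see \cite{GN} for vectors and matrices): the expectation of a continuous convex function of a batch sum is no larger without replacement than with replacement. If $\avg_iy_i=0$ and $\Sigma=\sum_{j\le b}y_{I(j)}$, then under either scheme
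\begin{equation}\label{eq:batch}
\E\Sigma\Sigma^\top=\chi b\avg_iy_iy_i^\top,\qquad
\E|\Sigma|^4\le b\avg_i|y_i|^4+3(b\avg_i|y_i|^2)^2 .
\end{equation}
The identity is a direct calculation. The inequality follows by expanding in the independent case and then comparing.

The next lemma uses the method of Ahlswede and Winter \cite{AW}, as in \cite{GN}.

\begin{lemma}\label{lem:matrix}
Let $G_{l,i}$ be $d\times N$ matrices, $d,N\le n$, determined by the history before step $l$. Suppose that $\|G_{l,i}\|$, $\|\avg_iG_{l,i}G_{l,i}^\top\|$ and $\|\avg_iG_{l,i}^\top G_{l,i}\|$ are at most $K'd$. Put $M_m=\gamma\sum_{l<m}\sum_{j\le b}(G_{l,I_l(j)}-\avg_iG_{l,i})$. Then for $0<s\le1$,
\[
\PP\Big(\max_{mh\le T}\|M_m\|>s\Big)\le2n\exp\Big(-\frac{s^2}{4K'(1+T)\gamma d}\Big).
\]
\end{lemma}

\begin{proof}
Replace each matrix $G$ by $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$, whose largest eigenvalue is $\|G\|$. One centred summand $Y$, including the factor $\gamma$, has $\|Y\|\le2K'\gamma d$ and $\|\E_lY^2\|\le K'\gamma^2d$. With $\lambda=s/(2K'(1+T)\gamma d)$ we have $\lambda\|Y\|\le1$, so $\|\E_le^{\lambda Y}\|\le\exp(K'\lambda^2\gamma^2d)$. The function $\tr\exp$ is convex. Hoeffding's comparison and $b$ applications of the Golden--Thompson inequality give
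\[
\E_l\tr e^{\lambda M_{l+1}}\le\exp(K'\lambda^2h\gamma d)\tr e^{\lambda M_l}.
\]
Doob's inequality for the submartingale $\tr e^{\lambda M_m}$ bounds the probability by $2n\exp(K'T\lambda^2\gamma d-\lambda s)\le2ne^{-\lambda s/2}$.
\end{proof}

\begin{lemma}\label{lem:ES}
Let $F$ be a symmetric function on $\{1,\dots,n\}^b$. Put $F^{(i)}=F(I(1),\dots,I(b-1),i)$, and let $F^{(0)}$ be any function of $I(1),\dots,I(b-1)$. Under either sampling scheme,
\[
\Var F(I)\le\frac bn\,\E\sum_{i=1}^n(F^{(i)}-F^{(0)})^2 .
\]
\end{lemma}

\begin{proof}
With replacement this follows from the Efron--Stein inequality and symmetry. Without replacement we may assume $b<n$. The chain on $b$-subsets that swaps a uniform member with a uniform non-member has spectral gap $n/(b(n-b))$ \cite{DS}. Let $U$ be the complement of the first $b-1$ draws. The Poincar\'e inequality of this chain reads
\[
\Var F(I)\le\frac b{2n}\,\E\frac1{|U|}\sum_{i,j\in U}(F^{(i)}-F^{(j)})^2
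=\frac bn\,\E\min_{z\in\R}\sum_{i\in U}(F^{(i)}-z)^2 .
\]
Take $z=F^{(0)}$.
\end{proof}

\subsection{Linear recursions}

Put $\Phi=I-hB/2$. Then $\|\Phi^m-e^{-mhB/2}\|\le Ch$ for $mh\le T$. Suppose that vectors or matrices satisfy $y_{m+1}=\Phi y_m+he_m+M_{m+1}-M_m$ with $M_0=0$. Solving the recursion for $y_m-M_m$ gives
\begin{equation}\label{eq:duhamel}
\|y_m-\Phi^my_0\|\le C\Big(\max_{l<m}\|e_l\|+\max_{l\le m}\|M_l\|\Big)\qquad(mh\le T).
\end{equation}
The binomial theorem gives $|v^\top\Phi^my|\le\sum_{j\ge0}(T^j/j!)\,|v^\top(B/2)^jy|$ for $mh\le T$. Hence every centred random vector $y$ satisfies
\begin{equation}\label{eq:max}
\E\max_{mh\le T}|v^\top\Phi^my|\le C|v|\,\|\Cov y\|^{1/2}.
\end{equation}
The same holds with $e^{-tB/2}$, $t\le T$, in place of $\Phi^m$.

To treat both theorems together, a \emph{horizon} $H$ will mean either a fixed number $T$ or, when Assumption~\ref{a:stable} holds, any $H\le n^{K+1}$. In the second case there is $T_0=T_0(K)$ such that $\|\Phi^{m_0}\|\le1/4$ for $m_0=\lceil T_0/h\rceil$, and the constants $C,c$ will not depend on $H$. In both cases
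\begin{equation}\label{eq:decay}
\|\Phi^m\|\le Ce^{-cmh}\qquad(mh\le H).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

Define the remainder $R(\theta)=g(\theta)+\J(\theta-\mle)$. It is $(\varepsilon+K/n)$-Lipschitz on $\Ball$, and $w|R(\mle)|\to0$. With $\zeta_l=u_{l+1}-\E_lu_{l+1}$, the algorithm reads $u_{l+1}=\Phi u_l+\frac h2\Gamma wR(\theta_l)+\zeta_l$. Therefore
\begin{equation}\label{eq:decomp}
\begin{gathered}
u_k=\Phi^ka+Y_k+D_k,\\
Y_k=\Phi^k(u_0-a)+\sum_{l<k}\Phi^{k-1-l}\zeta_l,\qquad
D_k=\frac h2\sum_{l<k}\Phi^{k-1-l}\,\Gamma\,wR(\theta_l).
\end{gathered}
\end{equation}
Section~\ref{s:lin} shows that $Y$ has the OU limit. Sections~\ref{s:pert} and~\ref{s:var} show that $D-\E D$ is negligible in each direction. Section~\ref{s:mean} computes $\E D$, and Section~\ref{s:end} combines these facts.

\subsection{The linear part}\label{s:lin}

\begin{lemma}\label{lem:clt}
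Under Assumptions~\ref{a:basic}--\ref{a:lind}, $\max_{kh\le T}|u_k|=O_P(|a|+\sqrt d)$ and $(Y_{\lfloor t/h\rfloor})_t\simeq Z-\E Z$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first $k$ with $\theta_k\notin\Ball$. Assumptions~\ref{a:basic} and~\ref{a:info} give $\sup_\Ball|\avg_i\nabla\ell_i|\to0$. By \eqref{eq:batch}, uniformly on $\{\theta_l\in\Ball\}$,
\begin{equation}\label{eq:cov}
\|h^{-1}\E_l\zeta_l\zeta_l^\top-A\|\to0,\qquad\|A\|\le C .
\end{equation}
So for $l<\tau$ we have $\E_l|\zeta_l|^2\le Chd$, and also $w|g(\theta_l)|\le1+C|u_l|$. The inequalities of Doob and Gr\"onwall give $\max_{k\le\tau\wedge(T/h)}|u_k|=O_P(|a|+\sqrt d)$. This is $o_P(w\rho)$, so $\PP(\tau\le T/h)\to0$ and the first claim follows. For the second claim we may now replace $\zeta_l$ by $\zeta_l\one\{l<\tau\}$.

We check the Lindeberg condition. Fix a unit vector $v$ and $\delta>0$. For $l<\tau$, $v^\top\zeta_l$ is a Gaussian variable of variance at most $Ch$ plus the centred batch sum of $y_i=\frac12w\gamma\,v^\top\Gamma\nabla\ell_i(\theta_l)$. Here $b\avg_iy_i^2\le Ch$. Write $v^\top\zeta_l=\zeta'+\zeta''$, where $\zeta''$ is the centred batch sum of $y_i\one\{|y_i|>\delta\}$. Assumption~\ref{a:lind} and \eqref{eq:batch} give $\E_l\zeta''^2=o(h)$ and $\E_l\zeta'^4\le C(\delta^2h+h^2)$. Moreover,
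\[
(\zeta'+\zeta'')^2\,\one\{|\zeta'+\zeta''|>\eta\}\le4\zeta''^2+16\zeta'^4/\eta^2 .
\]
Sum over $l<T/h$, let $n\to\infty$, and then let $\delta\to0$. This proves the conditional Lindeberg condition, uniformly in $v$.

Put $M_k=u_0-a+\sum_{l<k}\zeta_l$. Take any bounded sequence of matrices $V$ with a fixed number of columns, and pass to a subsequence along which $V^\top AV$ and $V^\top Q_0V$ converge. A martingale array that satisfies the conditional Lindeberg condition, and whose predictable covariation converges in probability to $t\Sigma$ for each $t$, converges to Brownian motion with covariance $\Sigma$ \cite[Theorem VIII.3.33]{JS}. By \eqref{eq:cov} this applies to $V^\top(M_{\lfloor t/h\rfloor}-M_0)$. It applies with the same limit for every deterministic sequence of starting points with $|u_0|=o(w\rho)$. Conditioning on $u_0$ therefore shows that the limit is independent of the limit of $V^\top M_0$. The limit is continuous, so
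\begin{equation}\label{eq:M}
(M_{\lfloor t/h\rfloor})_t\simeq(Z_0-a+\sqrt A\,W_t)_t .
\end{equation}

Finally let $(\mathcal Sy)_k=h\sum_{l<k}y_l$. Then $Y=M-\frac12B\mathcal SY$, and hence
\[
V^\top Y=\sum_{j\ge0}\mathcal S^j\big(V^\top(-B/2)^jM\big).
\]
The process $V^\top(Z-\E Z)$ has the same expansion, with integration in place of $\mathcal S$ and the right side of \eqref{eq:M} in place of $M$. On $[0,T]$ the operator $\mathcal S^j$ has norm at most $T^j/j!$. By Doob's inequality, the $j$th term of either expansion has expected supremum at most $\sqrt q\,C^{j+1}/j!$. The tails are thus uniformly small. For the terms $j\le j_0$, apply \eqref{eq:M} to the matrix that stacks $V^\top(-B/2)^j$ for $j\le j_0$, and note that $\mathcal S$ differs from integration of a step function by at most $h\sup|y|$. Then let $j_0\to\infty$.
\end{proof}

\subsection{Simultaneous perturbations}\label{s:pert}

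In Sections~\ref{s:pert}--\ref{s:mean}, Assumptions~\ref{a:basic}--\ref{a:dim} are in force. Let $\Delta$ be a $d\times N$ matrix with columns $\Delta^\alpha$, where $N\le n$. For a map $f$, let $f[x;\Delta]$ be the matrix with columns $f(x+\Delta^\alpha)-f(x)$. The next lemma says that this nonlinear operation is almost linear in operator norm when the columns are much shorter than $d^{-1/2}$.

\begin{lemma}\label{lem:schur}
Put $G_i=(\nabla\ell_i)[x;\Delta]$ and $\delta=\sqrt d\max_\alpha|\Delta^\alpha|$. Then
\[
\|G_i\|\le Cd\|\Delta\|,\quad\|\avg_iG_iG_i^\top\|\le Cd\|\Delta\|^2,\quad\|\avg_iG_i^\top G_i\|\le C(1+\delta^2)d\|\Delta\|^2 .
\]
If $N=1$, the factor $1+\delta^2$ can be omitted. If $x\in\Ball$, then
\[
\|R[x;\Delta]\|\le C(\varepsilon+\delta+n^{-1/2})\|\Delta\| .
\]
\end{lemma}

\begin{proof}
Let $s_{i\alpha}=\|\Delta^\alpha\|_i$. The row sums and column averages of $(s_{i\alpha}^2)$ satisfy
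\begin{equation}\label{eq:rowcol}
\sum_\alpha s_{i\alpha}^2=\tr(S_i\Delta\Delta^\top)\le Kd\|\Delta\|^2,\qquad\avg_is_{i\alpha}^2\le K\delta^2/d .
\end{equation}
The bound on second derivatives gives $|v^\top G_i|^2\le\|v\|_i^2\sum_\alpha s_{i\alpha}^2$. Thus $G_iG_i^\top\preceq Kd\|\Delta\|^2S_i$, which proves the first two estimates. If $N=1$, the same bound gives $|G_i|^2\le Kd\,s_{i1}^2$, whose average is at most $K^2d|\Delta|^2$.

Let $G_i'=G_i-\nabla^2\ell_i(x)\Delta$, and let $v\in\R^d$ and $z\in\R^N$ be unit vectors. Taylor's theorem gives
\[
|v^\top G_i'z|\le\tfrac12\|v\|_i\,P_i,\qquad P_i=\sum_\alpha|z_\alpha|s_{i\alpha}^2 .
\]
By Cauchy--Schwarz and \eqref{eq:rowcol}, as in Schur's test,
\[
\avg_iP_i^2\le\avg_i\Big(\sum_\alpha s_{i\alpha}^2\Big)\Big(\sum_\alpha z_\alpha^2s_{i\alpha}^2\Big)\le K^2\delta^2\|\Delta\|^2 .
\]
Since $|G_iz|\le\sqrt{Kd}\,(\|\Delta z\|_i+P_i/2)$, the third estimate follows. Since $\avg_i\|v\|_i^2\le K$, we also get $\|\avg_iG_i'\|\le C\delta\|\Delta\|$. Finally,
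\[
R[x;\Delta]=(\J-\widehat\J(x))\Delta+\avg_iG_i'+n^{-1}(\nabla r)[x;\Delta].
\]
The last term has Frobenius norm at most $Kn^{-1}\|\Delta\|_F\le Kn^{-1}\sqrt d\,\|\Delta\|\le Kn^{-1/2}\|\Delta\|$.
\end{proof}

Now run \eqref{eq:alg} from the $N+1$ deterministic points $x$ and $x+\Delta^\alpha$, with the same batches and Gaussian variables. Denote the iterates by $x_m$ and $x_m+\Delta_m^\alpha$. With $G_{m,i}=(\nabla\ell_i)[x_m;\Delta_m]$,
\begin{equation}\label{eq:Delta}
\Delta_{m+1}=\Phi\Delta_m+\frac h2\Gamma R[x_m;\Delta_m]+\frac\gamma2\Gamma\sum_{j\le b}\big(G_{m,I_m(j)}-\avg_iG_{m,i}\big).
\end{equation}
Call a sequence $\sigma$ \emph{admissible} if $\sqrt{d\log n}/w=o(\sigma)$ and $\sigma=o(\rho)$. A constant multiple of an admissible sequence is admissible.

\begin{lemma}\label{lem:stab}
Let $H$ be a horizon and $\sigma$ be admissible. Suppose that $|x-\mle|\le\sigma$ and $\max_\alpha|\Delta^\alpha|\le\sigma$. Then w.o.p., uniformly in $(x,\Delta)$, the following hold for all $m\le H/h$:
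\begin{enumerate}
\item[(i)] $|x_m-\mle|\le C\sigma$;
\item[(ii)] $|\Delta_m^\alpha|\le Ce^{-cmh}|\Delta^\alpha|$ for every $\alpha$;
\item[(iii)] $\|\Delta_m\|\le Ce^{-cmh}\|\Delta\|$, provided that $\max_\alpha|\Delta^\alpha|\le\sigma/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Zero columns stay zero and can be discarded. Fix $T$. We claim that w.o.p., for all $mh\le T$ and all $\alpha$,
\begin{equation}\label{eq:block}
|x_m-\mle-\Phi^m(x-\mle)|\le\frac\sigma4,\qquad
|\Delta_m^\alpha-\Phi^m\Delta^\alpha|\le\frac{|\Delta^\alpha|}4,\qquad
\|\Delta_m-\Phi^m\Delta\|\le\frac{\|\Delta\|}4 .
\end{equation}
The third inequality is included only under the proviso in (iii). Call $\sigma$, $|\Delta^\alpha|$ and $\|\Delta\|$ the scales of $x_m-\mle$, $\Delta_m^\alpha$ and $\Delta_m$ respectively. Let $\tau$ be the first $m$ at which one of the inequalities fails. For $m<\tau$ with $mh\le T$, each quantity is at most $C$ times its scale. In particular all $N+1$ chains lie in $\Ball$.

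Each quantity satisfies a recursion of the form used in \eqref{eq:duhamel}. For $m<\tau$ the term $e_m$ is $o(1)$ times the scale. For $x_m-\mle$ and $\Delta_m^\alpha$, this holds because $R$ is $o(1)$-Lipschitz on $\Ball$ and $|R(\mle)|=o(\sigma)$. For $\Delta_m$, it follows from Lemma~\ref{lem:schur} with $\delta\le C\sigma$.

Now fix $\eta>0$ and consider the martingale terms, stopped at $\tau$. By Lemma~\ref{lem:schur}, Lemma~\ref{lem:matrix} applies to $G_{m,i}\one\{m<\tau\}/\|\Delta\|$, and likewise to each column divided by $|\Delta^\alpha|$. Each of these at most $n+1$ martingales exceeds $\eta$ times its scale with probability at most $2n\exp(-c\eta^2/(\gamma d))$. For $x_m-\mle$, apply Lemma~\ref{lem:matrix} to $\nabla\ell_i(x_m)$, and apply the Gaussian maximal inequality to each coordinate of the injected noise. This martingale exceeds $\eta\sigma$ with probability at most $4n\exp(-c\eta^2\sigma^2w^2/d)$. Both exponents are of larger order than $\log n$.

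For small $\eta$, \eqref{eq:duhamel} now shows that w.o.p.\ no inequality fails at a time $\tau\le T/h$. This proves \eqref{eq:block}, and hence the lemma for fixed horizons.

Under Assumption~\ref{a:stable}, take $T=T_0+1$. At step $m_0$, \eqref{eq:block} shows that each quantity is at most half its scale. The hypotheses therefore hold again at step $m_0$. Iterate using the Markov property, and take a union bound over the polynomially many blocks.
\end{proof}

On the exceptional event we use cruder bounds, valid for all $x$, $\Delta$ and $m$:
\begin{equation}\label{eq:crude}
\E|\Delta_m^\alpha|^4\le e^{Cmh}|\Delta^\alpha|^4,\qquad\E|x_m-\mle|^2\le e^{Cmh}(1+|x-\mle|^2).
\end{equation}
To prove the first, write $\Delta_{m+1}^\alpha=y+y'$, where $y$ is the conditional mean. Since $g$ is globally $C$-Lipschitz, $|y|\le(1+Ch)|\Delta_m^\alpha|$. Lemma~\ref{lem:schur} with $N=1$ and \eqref{eq:batch} give
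\[
\E_m|y'|^2\le Cb\gamma^2d\,|\Delta_m^\alpha|^2,\qquad
\E_m|y'|^4\le C\{b\gamma^4d^3+(b\gamma^2d)^2\}|\Delta_m^\alpha|^4 .
\]
Both coefficients are at most $Ch$, because $b\gamma=h$ and $\gamma d\le1$. Now use $\E_m|y+y'|^4\le|y|^4+C(|y|^2\E_m|y'|^2+\E_m|y'|^4)$. The second bound follows in the same way, since the noise in one step has second moment at most $Chd/w^2\le Ch$.

\subsection{The remainder is nearly deterministic}\label{s:var}

Fix an admissible $\sigma$ with $|a|/w=o(\sigma)$. One exists by Assumptions~\ref{a:info} and~\ref{a:dim}. Gaussian tails give $|\theta_0-\mle|\le\sigma$ w.o.p. By Lemma~\ref{lem:stab}(i), for any horizon $H$,
\begin{equation}\label{eq:contain}
\max_{kh\le H}|\theta_k-\mle|\le C\sigma\quad\text{w.o.p.}
\end{equation}

\begin{proposition}\label{prop:var}
Let $H=O(\log n)$ be a horizon. For all $k\le H/h$,
\[
\|\Cov(u_k)\|\le C,\qquad\|\Cov(wR(\theta_k))\|\le C(\varepsilon+\sigma+n^{-1/2})^2 .
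\]
\end{proposition}

\begin{proof}
Fix a unit vector $v$. Take either $f(\theta)=v^\top\theta$ and $\lambda=1$, or $f=v^\top R$ and $\lambda=\varepsilon+\sigma+n^{-1/2}$. In both cases $f$ is globally $C$-Lipschitz. We must show that $F=f(\theta_k)$ has variance at most $C\lambda^2/w^2$.

Consider a random configuration $(x,\Delta)$ that is independent of the subsequent noise. Suppose that $|x-\mle|\le C\sigma$ w.o.p., and that $\max_\alpha|\Delta^\alpha|\le\sigma/\sqrt d$ and $\|\Delta\|\le\delta_0$ surely. Then
\begin{equation}\label{eq:key}
\E\big|f[x_m;\Delta_m]\big|^2\le C\lambda^2e^{-cmh}\delta_0^2\qquad(mh\le H).
\end{equation}
Indeed, on the event of Lemma~\ref{lem:stab}, used with a constant multiple of $\sigma$, the bound holds pointwise by Lemma~\ref{lem:schur}. By \eqref{eq:crude} and Cauchy--Schwarz, the exceptional event $\mathcal E$ contributes at most $Cne^{CH}\delta_0^2\,\PP(\mathcal E)^{1/2}$. This is absorbed, because $e^{CH}$ and $\lambda^{-1}$ are polynomially bounded in $n$.

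The variable $F$ is a function of the independent inputs $I_l$ and $\xi_l$, $l<k$, and of the standard Gaussian vector that generates $u_0$. By the Efron--Stein inequality \cite[Chapter 3]{BLM}, $\Var F$ is at most the sum of the expected conditional variances with respect to each input.

\emph{The batch $I_l$.} Apply Lemma~\ref{lem:ES}, letting $F^{(0)}$ be the value of $F$ when the last summand of this batch is omitted from \eqref{eq:alg}. Then $(F^{(i)}-F^{(0)})_{i\le n}=f[x_m;\Delta_m]$, where $m=k-l-1$ and
\[
x=\theta_{l+1}-\tfrac\gamma2\Gamma\nabla\ell_{I_l(b)}(\theta_l),\qquad\Delta^i=\tfrac\gamma2\Gamma\nabla\ell_i(\theta_l).
\]
Since $\gamma d\le d/w^2=o(\sigma)$, we have $|\Delta^i|\le C\gamma\sqrt d\le\sigma/\sqrt d$. By \eqref{eq:contain}, $|x-\mle|\le C\sigma$ w.o.p. Also
\[
\|\Delta\|^2=\tfrac14\gamma^2n\,\|\Gamma\widehat\I(\theta_l)\Gamma^\top\|\le C\gamma^2n .
\]
By \eqref{eq:key}, this batch contributes at most $C\lambda^2h\gamma\,e^{-cmh}$.

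\emph{The vector $\xi_l$.} The variable $F$ is Lipschitz in $\xi_l$. The Gaussian Poincar\'e inequality bounds the contribution by $\E|\nabla_{\xi_l}F|^2$. Apply \eqref{eq:key} with $x=\theta_{l+1}$ and $\Delta=s\sqrt{h\Lambda/\beta}$, divide by $s^2$, and let $s\to0$. By Fatou's lemma the contribution is at most $C\lambda^2(h/\beta)e^{-cmh}$.

\emph{The initial value.} The same argument, with $x=\theta_0$ and $\Delta=sQ_0^{1/2}/w$, gives $C\lambda^2/w^2$.

Summing these bounds and using $\gamma+1/\beta=w^{-2}$ proves the claim.
\end{proof}

\subsection{The mean of the iterates}\label{s:mean}

\begin{proposition}\label{prop:mean}
Let $H=O(\log n)$ be a horizon, and suppose that $|a|\le K$ and $d=O(w)$. Uniformly in $k\le H/h$,
\[
|\E u_k-\E Z_{kh}|\le Cd/w+o(1).
\]
If $p=4$, then also $|\E u_k-\E Z_{kh}-\mu_{kh}|\to0$ uniformly.
\end{proposition}

\begin{proof}
Put $\nu_k=\E u_k$. For $\theta=\mle+u/w$, Taylor's theorem gives
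\[
wR(\theta)=wg(\mle)+(\J-\widehat\J(\mle))u+\frac wn\{\nabla r(\theta)-\nabla r(\mle)\}+\mathcal Q(u),
\]
where
\[
v^\top\mathcal Q(u)=\frac1w\avg_i\int_0^1(1-s)\nabla^3\ell_i(\mle+su/w)[v,u,u]\,\mathrm ds .
\]
Proposition~\ref{prop:var} gives $\E|u_l|\le|\nu_l|+C\sqrt d$ and $\E\|u_l\|_i^2\le\|\nu_l\|_i^2+Cd$. Hence, at $u=u_l$, the first three terms have mean $o(1)(1+|\nu_l|)$. For unit $v$ we have $\avg_i\|v\|_i\le C$ and
\begin{equation}\label{eq:nu}
\avg_i\|v\|_i\|\nu_l\|_i^2\le C\sqrt d\,|\nu_l|^2=o(w)|\nu_l|^2 .
\end{equation}
It follows that $|\E\,wR(\theta_l)|\le Cd/w+o(1)(1+|\nu_l|^2)$. By \eqref{eq:decomp} and \eqref{eq:decay},
\[
|\nu_k-\Phi^ka|\le Cd/w+o(1)\Big(1+\max_{l<k}|\nu_l|^2\Big).
\]
Induction on $k$ gives $\max_k|\nu_k|=O(1)$. Since $\Phi^ka-e^{-khB/2}a\to0$ uniformly, the first claim follows.

Now let $p=4$. Write $u_k=u'+u''$ with $u'=\nu_k+Y_k$ and $u''=D_k-\E D_k$. Proposition~\ref{prop:var} and \eqref{eq:decay} give $\|\Cov u''\|\to0$, so $\E\|u''\|_i^2=o(d)$ uniformly in $i$ and $k$.

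For any unit vector $e$, Assumption~\ref{a:dim} and \eqref{eq:batch} give, at every state,
\[
\E_l(e^\top\zeta_l)^2\le Ch,\qquad\E_l(e^\top\zeta_l)^4\le C(h\gamma d+h^2)\le Ch .
\]
Martingale differences satisfy $\E(\sum_l\eta_l)^4\le C\E(\sum_l\E_l\eta_l^2)^2+C\sum_l\E\eta_l^4$ \cite{Burk}. With \eqref{eq:decay}, this gives $\E(e^\top u')^4=O(1)$. Diagonalizing $S_i$, we obtain $\E\|u'\|_i^4=O(d^2)$.

The bounds on the third and fourth derivatives give
\begin{align*}
\Big|v^\top\mathcal Q(u_k)-\frac{v^\top\T(u_ku_k^\top)}{2w}\Big|
&\le\frac1w\avg_i\|v\|_i\|u_k\|_i^2\min\{1,\|u_k\|_i/w\}\\
&\le\frac1w\avg_i\|v\|_i\big(4\|u''\|_i^2+8\|u'\|_i^3/w\big).
\end{align*}
The right side has mean $o(d/w)+O(d^{3/2}/w^2)=o(1)$.

It remains to evaluate $\T(\E u_ku_k^\top)=\T(\nu_k\nu_k^\top)+\T(\Cov u_k)$. The first term is $o(w)$ by \eqref{eq:nu}. By \eqref{eq:cov}, \eqref{eq:contain} and the bound $\|\E_l\zeta_l\zeta_l^\top\|\le Ch$, we have $\|h^{-1}\E\zeta_l\zeta_l^\top-A\|\to0$ uniformly in $l$. Thus $\Cov Y_k$ is, up to $o(1)$, a Riemann approximation of
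\[
Q_t=e^{-tB/2}Q_0e^{-tB^\top/2}+\int_0^te^{-sB/2}Ae^{-sB^\top/2}\,\mathrm ds\qquad\text{at }t=kh .
\]
The approximation is uniform in $k$, because \eqref{eq:decay} controls the tails. Hence $\|\Cov u_k-Q_{kh}\|\to0$. For symmetric $Q$, expansion in an eigenbasis of $Q$ gives
\begin{equation}\label{eq:T}
|v^\top\T(Q)|\le\|Q\|\avg_i\|v\|_i\tr S_i\le Cd\|Q\| .
\end{equation}
Altogether, $\E\,wR(\theta_k)=\T(Q_{kh})/(2w)+o(1)$ uniformly in $k$. Insert this in \eqref{eq:decomp}. Then $\E D_k$ is, up to $o(1)$, a Riemann sum for $\mu_{kh}$. Its error tends to zero by \eqref{eq:decay} and \eqref{eq:T}, since $t\mapsto Q_t$ is $C$-Lipschitz.
\end{proof}

\subsection{Conclusion of the proof}\label{s:end}

(a) By \eqref{eq:decomp}, $u_k-\E u_k=Y_k+D_k-\E D_k$. Apply \eqref{eq:max} to each summand of $D_k-\E D_k$, and then use Proposition~\ref{prop:var}:
\begin{equation}\label{eq:Dsmall}
\sup_{|v|=1}\E\max_{kh\le T}|v^\top(D_k-\E D_k)|\le Ch\sum_{l<T/h}\|\Cov(wR(\theta_l))\|^{1/2}\to0 .
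\end{equation}
Lemma~\ref{lem:clt} completes the proof of (a).

(b) If $d$ is bounded, Lemma~\ref{lem:clt} gives $\max_{kh\le T}|u_k|=O_P(1)$. On $\Ball$ we have $w|R(\theta_k)|\le o(1)(1+|u_k|)$. Hence $\max_{kh\le T}|D_k|\to0$ in probability, and the claim follows from \eqref{eq:decomp} and Lemma~\ref{lem:clt}. In the other case, combine (a) with the first claim of Proposition~\ref{prop:mean}.

(c) Combine (a) with the second claim of Proposition~\ref{prop:mean}. Here, as in (b), one can pass from grid times to all $t\le T$ because $\E Z_t$ and $\mu_t$ have bounded derivatives. \qed

\section{Proof of Theorem~\ref{thm:stat}}

Let $L=(K+1)/c$, where $c=c(K)$ is the rate in Lemma~\ref{lem:stab} under Assumption~\ref{a:stable}. Let $\theta^\circ$ denote the chain started at $\mle$. Fix $T$.

\emph{Step 1: the starting point is forgotten.} By \eqref{eq:contain}, $|\theta_{k_n-k_0}-\mle|\le C\sigma$ w.o.p. Start a copy of $\theta^\circ$ at step $k_n-k_0$ and drive it with the same noise as $\theta$. By Lemma~\ref{lem:stab}(ii) and $w\le n^K$, w.o.p.,
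\begin{equation}\label{eq:forget}
w\max_{mh\le T}|\theta_{k_n+m}-\theta^\circ_{k_0+m}|\le Cw\sigma e^{-ck_0h}\le C/n .
\end{equation}
It therefore suffices to treat $(\theta^\circ_{k_0+m})_m$.

\emph{Step 2: the mean is constant.} Apply \eqref{eq:forget}, with $m=0$, to the chain $\theta^\circ$ itself and $k_n=k_0+j$, where $jh\le T$. Take expectations. By \eqref{eq:crude}, the second moments involved are polynomial in $n$, so the exceptional event contributes $o(1)$. Thus
\[
w\max_{jh\le T}|\E\theta^\circ_{k_0+j}-\bar\theta|\to0 .
\]

\emph{Step 3: the fluctuations.} From now on $u_k$ and $\zeta_l$ refer to $\theta^\circ$, and a tilde denotes centring at the mean. Fix $T_1$, and put $m_1=\lceil T_1/h\rceil$ and $k_1=k_0-m_1$. For $k=k_0+m$,
\[
\tilde u_k=\Phi^m\Phi^{m_1}\tilde u_{k_1}+\sum_{l=k_1}^{k-1}\Phi^{k-1-l}\zeta_l+\frac h2\sum_{l=k_1}^{k-1}\Phi^{k-1-l}\,\Gamma\,w\widetilde{R(\theta^\circ_l)} .
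\]
Use Proposition~\ref{prop:var} with $H=(L+1)\log n$. The last term is negligible in every direction, as in \eqref{eq:Dsmall}. By \eqref{eq:max} and \eqref{eq:decay}, each unit projection of the first term has expected maximum over $mh\le T$ at most $Ce^{-cT_1}$, with constants independent of $T_1$.

For the middle term, condition on $\theta^\circ_{k_1}$, which lies within $C\sigma=o(\rho)$ of $\mle$ w.o.p. Lemma~\ref{lem:clt} holds for every sequence of such starting points, and hence uniformly over them. So the middle term, with $m=\lfloor t/h\rfloor$, is $\simeq(Z^0_{m_1h+t})_t$, where $Z^0$ solves \eqref{eq:OU} from $0$. We can write $Z^\infty_s=Z^0_s+e^{-sB/2}Z^\infty_0$, and $\|Q_\infty\|\le C$. By \eqref{eq:max}, replacing $Z^0$ by $Z^\infty$ costs a further $Ce^{-cT_1}$. Use the stationarity of $Z^\infty$, let $n\to\infty$, and then let $T_1\to\infty$. This proves the limit.

\emph{Step 4: the centre.} Apply Proposition~\ref{prop:mean} to $\theta^\circ$ at $k=k_0$, with $a=0$ and $Q_0=0$. This settles the case $d=o(w)$. If $d=O(w)$, then Assumption~\ref{a:stable} and \eqref{eq:T} show that, as $t\to\infty$ and uniformly in $n$,
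\[
\mu_t\to\frac1{2w}B^{-1}\Gamma\,\T(Q_\infty)=\frac1{2w}\J^{-1}\T(Q_\infty).
\]
This gives \eqref{eq:centre}. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
It suffices to verify Assumptions~\ref{a:info} and~\ref{a:lind} for bounded $a$. Theorem~\ref{thm:main}(b) with $Q_0=0$ then holds for every bounded sequence $a$, hence uniformly on bounded sets, and we can integrate over the tight initial laws.

In case (ii), take $\rho=w^{-1/2}$. Assumption~\ref{a:info} follows from the uniform law of large numbers on a compact neighbourhood of $\theta_\star$ and the continuity of the population matrices. Assumption~\ref{a:lind} follows from the square-integrable envelope, since $w\gamma\to0$.

In case (i), let $\mathfrak e=2\mathfrak h/3-\mathfrak w>0$. Assumptions 2 and 3 of \cite{Negrea} state the following for some $q\in[0,\mathfrak w)$: $|\nabla\ell(\theta_\star;X_1)|$ has a finite moment of order greater than $1/\mathfrak e$; $\sup_\theta\|\nabla^2\ell(\theta;X_1)\|$ has a finite moment of order $1/(\mathfrak e+q)$; and $|\mle-\theta_\star|=o_P(n^{-q})$. Their Assumptions 4 and 5 give our Assumption~\ref{a:info} whenever $w\rho\to\infty$ slowly enough, so we may take $\rho=o(n^{-q})$. Then
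\[
\max_i\sup_\Ball|\nabla\ell_i|\le O_P(n^{\mathfrak e})+O_P(n^{\mathfrak e+q})\,o_P(n^{-q})=O_P(n^{\mathfrak e}).
\]
Since $w\gamma n^{\mathfrak e}=O(n^{-\mathfrak h/3})$, all indicators in Assumption~\ref{a:lind} vanish with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Here probabilities refer to the data. We use Bernstein's inequality together with $\eta$-nets of the unit sphere of size at most $(3/\eta)^d$ \cite[Chapters 2 and 4]{Ver}. With probability tending to one, $\|\avg_ix_ix_i^\top\|\le C$ and $\max_i|x_i|^2\le C(d+\log n)\le Cd$. So $S_i=K^2x_ix_i^\top$ has the properties in Assumption~\ref{a:dim}.

Let $\psi$ be $-\varphi''$ or $(\varphi')^2$. In either case $\psi$ is bounded and Lipschitz in its first argument. We claim that for every sequence $\rho'\to0$,
\begin{equation}\label{eq:ulln}
\sup_{|\theta-\theta_\star|\le\rho'}\big\|\avg_i\psi(x_i^\top\theta,y_i)x_ix_i^\top-\E\,\psi(x_1^\top\theta_\star,y_1)x_1x_1^\top\big\|\to0\quad\text{in probability}.
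\end{equation}
At $\theta=\theta_\star$ this follows from Bernstein's inequality on a $1/4$-net, since $d=o(n)$. For other $\theta$, use $z^2\le2M^2+2(|z|-M)_+^2$. For unit $v$, moving from $\theta_\star$ to $\theta$ changes the quadratic form by at most
\[
CM^2\avg_i|x_i^\top(\theta-\theta_\star)|+C\phi(v)^2,\qquad\phi(v)^2=\avg_i(|v^\top x_i|-M)_+^2 .
\]
The first term is at most $CM^2\rho'$. The function $\phi$ is $C$-Lipschitz. For fixed $M$ and $\eta$, Bernstein's inequality gives $\phi(v)^2\le Ce^{-cM^2}+o_P(1)$ uniformly over an $\eta$-net. Hence $\sup_v\phi(v)^2\le C(e^{-cM^2}+\eta^2)+o_P(1)$. Let $n\to\infty$, and then $M\to\infty$ and $\eta\to0$. This proves \eqref{eq:ulln}.

A second-moment calculation gives $|g(\theta_\star)|=O_P(\sqrt{d/n})$. By \eqref{eq:ulln}, with probability tending to one, $\theta\mapsto\theta+\J^{-1}g(\theta)$ is a $\frac12$-contraction of the ball of radius $(d/n)^{1/4}$ about $\theta_\star$ into itself. Its fixed point $\mle$ is a zero of $g$, with $|\mle-\theta_\star|=O_P(\sqrt{d/n})$ and $|\nabla r(\mle)|=o(n)$. Finally, choose $\rho\to0$ so slowly that $|a|+\sqrt{d\log n}=o(w\rho)$, and apply \eqref{eq:ulln} with $\rho'=\rho+(d/n)^{1/4}$.
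\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}

Let $\varsigma$ be the logistic function and $s=\pi(1-\pi)$. Then $\theta_\star=\varsigma^{-1}(\pi)e_1$, $w=\sqrt n/2$, $B=I$ and $A=Q_\infty=I/(4s)$.

(a) Corollary~\ref{cor:reg} applies, Assumption~\ref{a:stable} holds, and $Q_t=Q_\infty$. In probability, $\max_i\big||x_i|^2/d-1\big|\to0$ and $\avg_i|x_i^\top(\mle-\theta_\star)|\to0$. Also $\varsigma''(x_i^\top\theta_\star)=s(1-2\pi)$. Therefore
\[
e_1^\top\T(Q_\infty)=-\frac1{4s}\avg_i\varsigma''(x_i^\top\mle)|x_i|^2=\frac{(2\pi-1)d}4\,(1+o_P(1)).
\]
Here $\mu_t=(1-e^{-t/2})\T(Q_\infty)/(2sw)$. This gives the first limit, and \eqref{eq:centre} gives the second. By Theorem~\ref{thm:main}(c), $e_1^\top\vartheta$ converges to a Gaussian process with non-zero mean, whereas $e_1^\top Z$ is centred.

(b) Suppose that such a curve exists, and let $v=x_1/|x_1|$. Let $\theta$ and $\theta'$ be two runs that are independent given the data. The law of $v^\top(Z-\E Z)$ depends on neither $n$ nor $v$. So $w\,v^\top(\theta_{\lfloor t/h\rfloor}-\theta'_{\lfloor t/h\rfloor})$ converges to a continuous process. Its largest jump on $[0,1]$ then tends to zero in probability, under the joint law of the data and the two runs.

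When observation $i$ is drawn at step $k$, the increment of $w\,v^\top\theta_k$ is
\[
\frac{(y_i-\varsigma(x_i^\top\theta_k))\,v^\top x_i}{s\sqrt n}.
\]
With probability tending to $1-e^{-1/4}$, the first run draws observation $1$ during its first $\lfloor n/4\rfloor$ steps. At the first such step $k$, the response $y_1$ is independent of $(k,x_1,\theta_k)$. Hence $|y_1-\varsigma(x_1^\top\theta_k)|\ge1/2$ with conditional probability at least $\min(\pi,1-\pi)$. In that case the increment has size at least $2|x_1|/\sqrt n$, which tends to $2\sqrt\kappa$.

At the same step, the second run draws some $i\ne1$ with probability $1-1/n$. For such $i$ we have $\E(v^\top x_i)^2=1$, so its increment is $O_P(n^{-1/2})$. The difference of the runs therefore has a jump larger than $\sqrt\kappa$ with probability bounded away from zero. This is a contradiction. \qed

\end{document}
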